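# A SHORT PROOF OF THE P-SPLINE CONVERGENCE RATE IN GENERALIZED VARYING COEFFICIENT MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Verhasselt (2014) gives an $L_2$ rate for P-splines in generalized varying coefficient models with longitudinal data, after linearizing the inverse link. We derive this rate, with a smaller penalty term, from the estimating equation and one scalar exponential bound. The design assumptions are unchanged, as is the condition $m\log m/n\to0$ relating the basis size $m$ to the number of subjects $n$. The printed statement needs two corrections, both of which we show to be necessary: $o_P$ must read $O_P$, and the linearization error must vanish or be added to the bound. One further step gives the rate, free of linearization error, for the penalized likelihood estimator itself. That result requires a canonical link, a canonical parameter confined to a compact interval interior to its domain, and approximation and penalty terms tending to zero.

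**Key words and phrases:** band matrices, generalized varying coefficient models, longitudinal data, P-splines, rate of convergence.

## 1. Introduction

In a varying coefficient model (Hastie and Tibshirani (1993)) the effect of each covariate is a function of time $t\in\mathcal T=[0,T]$. The generalized version (Cai, Fan, and Li (2000)) also accommodates counts and binary responses. Given $\mathbf X(t)=(X^{(0)}(t),\ldots,X^{(d)}(t))'$, with $X^{(0)}\equiv1$, the response $Y(t)$ has density

$$\exp\Big(\frac{y\theta(t)-b(\theta(t))}{a(\phi)}+c(y,\phi)\Big),\qquad \theta(t)=\mathbf X(t)'\boldsymbol\beta(t).\tag{1.1}$$

The link is canonical, and the conditional mean is $\mu(t)=\dot b(\theta(t))$, where dots denote derivatives. The family is nondegenerate, so $b$ is smooth with $\ddot b>0$ on the interior of the natural parameter space $\Theta$.

The data come from $n$ independent copies $(Y_i(\cdot),\mathbf X_i(\cdot))$ of this process. Subject $i$ is observed at times $t_{i1},\ldots,t_{iN_i}$, and $Y_{ij},\mathbf X_{ij},\theta_{ij},\mu_{ij}$ denote the values at $t_{ij}$. The nonrandom numbers $N_i$ and the dependence within a subject are arbitrary. The aim is to estimate $\boldsymbol\beta=(\beta_0,\ldots,\beta_d)'$.

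Verhasselt (2014) uses the P-splines of Eilers and Marx (1996) and replaces $\dot b$ by its tangent at zero. The main result there (Theorem 2, with its consequence Theorem 1) is a convergence rate that extends Antoniadis, Gijbels, and Verhasselt (2012). Its proof expands the penalized estimator around the unpenalized one, using a matrix series from Gijbels and Verhasselt (2010). It then imports the theory of the unpenalized estimator from Huang, Wu, and Zhou (2004, Lemmas A.1 and A.3–A.5, and Theorem 2).

Two other routes are available for related problems. The least squares theory of Belloni et al. (2015) and Chen and Christensen (2015) controls the Gram matrix by noncommutative moment or tail inequalities. Huang and Su (2021) treat penalized likelihoods through a population maximizer, separate convexity arguments for the approximation and estimation errors, and an eigenanalysis of the penalty. Their theory includes heavy penalties, which we do not study, but under light penalties it needs $m^2/n\to0$.

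We instead insert a best spline approximation of $\boldsymbol\beta$ into the estimating equation. The penalty matrix is positive semidefinite, so it can only improve the lower bound for the matrix on the left. Each coordinate on the right consists of a local average and a penalty term, and both are bounded directly. This proves the rate with no unpenalized or population estimator, no perturbation series, and no matrix concentration inequality. No statistical result is quoted in the proof.

The individual devices are known. Entrywise concentration of a banded Gram matrix appears in Cattaneo, Farrell, and Feng (2020, Lemma SA-2.1), and related local arguments are in Huang (2003) and Huang, Wu, and Zhou (2004). Discarding a nonnegative penalty is familiar from ridge regression. Our contribution is to show that these suffice, and that the same computation handles the likelihood without linearization.

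Section 2 states the rate and explains the two corrections. Section 3 treats the penalized likelihood estimator. The proofs are in the Appendix. We do not revisit the nonnegative garrote, for which the rate is an input.

## 2. P-spline Estimator

Let $B_{p1},\ldots,B_{pm_p}$ be the B-splines of degree $q_p$ on $K_p$ equal subintervals of $\mathcal T$, so that $m_p=K_p+q_p$, and let $\mathbb G_p$ be their span. For a coefficient vector $\boldsymbol\alpha=(\alpha_{pl})$, let $\mathbf B(t)\boldsymbol\alpha$ be the vector with components $\sum_l\alpha_{pl}B_{pl}(t)$, $p=0,\ldots,d$.

The matrix $\mathbf U$ has rows $\mathbf U_{ij}'=\mathbf X_{ij}'\mathbf B(t_{ij})$, and $\mathbf W$ is diagonal with weight $1/N_i$ for observation $(i,j)$. The penalty matrix $\mathbf Q_\lambda$ is block diagonal with blocks $\lambda_p\mathbf D_{k_p}'\mathbf D_{k_p}$, where $\lambda_p\ge0$ and $\mathbf D_k$ takes differences of order $k$. The penalized likelihood criterion is

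$$S(\boldsymbol\alpha)=-2\sum_{i=1}^n\frac1{N_i}\sum_{j=1}^{N_i}\big(Y_{ij}\mathbf U_{ij}'\boldsymbol\alpha-b(\mathbf U_{ij}'\boldsymbol\alpha)\big)+a(\phi)\boldsymbol\alpha'\mathbf Q_\lambda\boldsymbol\alpha,$$

with $b=\infty$ outside $\Theta$. The quantities $d$, $q_p$, $k_p$, $a(\phi)>0$ and $\boldsymbol\beta$ are fixed, while $K_p$ and $\lambda_p$ may depend on $n$.

Put $m=\max_pm_p$, $\lambda=\max_p\lambda_p$, and

$$\mathbf L=\frac mn\mathbf U'\mathbf W,\qquad \mathbf G=\mathbf L\mathbf U,\qquad \mathbf P=\frac mn\,a(\phi)\mathbf Q_\lambda .$$

With scalar operations applied coordinatewise, the stationarity equation for $S$ is

$$\mathbf L\big(\mathbf Y-\dot b(\mathbf U\boldsymbol\alpha)\big)=\mathbf P\boldsymbol\alpha.\tag{2.1}$$

Suppose in this section that $0$ is interior to $\Theta$, and let $\zeta=\dot b(0)$ and $\tau=\ddot b(0)>0$. Replacing $\dot b(\theta)$ by $\zeta+\tau\theta$ in (2.1) gives the estimator of Verhasselt (2014) and its noiseless counterpart:

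$$(\tau\mathbf G+\mathbf P)\widehat{\boldsymbol\alpha}=\mathbf L(\mathbf Y-\zeta),\qquad(\tau\mathbf G+\mathbf P)\widetilde{\boldsymbol\alpha}=\mathbf L(\boldsymbol\mu-\zeta).\tag{2.2}$$

Write $\widehat{\boldsymbol\beta}=\mathbf B\widehat{\boldsymbol\alpha}$ and $\widetilde{\boldsymbol\beta}=\mathbf B\widetilde{\boldsymbol\alpha}$. This is the $\widetilde{\boldsymbol\beta}$ used in the appendix of that paper. It is the mean of $\widehat{\boldsymbol\beta}$ given the design whenever $\boldsymbol\mu$ is the mean of $\mathbf Y$ given the design.

### 2.1. Consistency

We use Assumptions 1.1–1.5 of Verhasselt (2014), with positive constants $M_3,\ldots,M_8$.

**Assumption 1.**

1. *The $t_{ij}$ are independent of each other and of the processes $(Y_i,\mathbf X_i)$. They have a common density with $M_3\le f_T\le M_4$ on $\mathcal T$.*
2. *For every $t$, the spectrum of $\Sigma(t)=\mathrm E\,\mathbf X(t)\mathbf X(t)'$ lies in $[M_5,M_6]$.*
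3. *$|X^{(p)}(t)|\le M_7$ for all $p$ and $t$.*
4. *$\mathrm{Var}(Y(t)\mid\mathbf X(t))\le M_8$ for all $t$.*
5. *The ratio $m/\min_pm_p$ is bounded.*

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line. We write $|\cdot|_\infty$ for the largest absolute coordinate of a vector.

**Lemma 1.** *Let Assumption 1 hold and $m\log m/n\to0$. There are events $\Omega_n$, with $P(\Omega_n)\to1$, on which the eigenvalues of $\mathbf G$ lie in $[c,C]$ and $|\mathbf L\mathbf z|_\infty\le C|\mathbf z|_\infty$ for all $\mathbf z$.*

The stochastic, approximation and linearization errors are measured by

$$r_n^2=\frac1n+\frac m{n^2}\sum_{i=1}^n\frac1{N_i},\qquad\rho_n=\max_p\inf_{g\in\mathbb G_p}\|\beta_p-g\|_\infty,$$

$$\Delta=\sup_t\ \operatorname{ess\,sup}|\mu(t)-\zeta-\tau\theta(t)|.$$

We take $\boldsymbol\beta$ to be bounded, which is equivalent to $\rho_n<\infty$. For the normal family, $\Delta=0$.

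**Theorem 1.** *Let Assumption 1 hold and $m\log m/n\to0$. With probability tending to one, (2.2) determines $\widehat{\boldsymbol\beta}$ and $\widetilde{\boldsymbol\beta}$ uniquely. If also $\rho_n\to0$, $m\lambda/n\to0$ and $\Delta=0$, then $\|\widehat\beta_p-\beta_p\|_{L_2}=o_P(1)$ for every $p$.*

**Theorem 2.** *Let Assumption 1 hold and $m\log m/n\to0$. For every $p$,*

$$\|\widehat\beta_p-\widetilde\beta_p\|_{L_2}=O_P(r_n),\qquad\|\widetilde\beta_p-\beta_p\|_{L_2}=O_P\Big(\rho_n+\frac{m\lambda}n+\Delta\Big).$$

*In particular, if $\Delta=0$, then $\|\widehat\beta_p-\beta_p\|_{L_2}=O_P(r_n+\rho_n+m\lambda/n)$.*

The original theorem has the larger penalty term $m^{3/2}\lambda/n$, and its Assumption 1.6 requires that term to tend to zero. Theorem 2 puts no condition on $\lambda$.

### 2.2. Two necessary corrections

The original theorems are printed without $\Delta$, and the rates are printed with $o_P$. In that form they are false. Their proof arrives at $O_P$ bounds. It also applies least squares theory to the response $(Y-\zeta)/\tau$ as though its conditional mean were $\mathbf X'\boldsymbol\beta$, which is the condition $\Delta=0$. Theorems 1 and 2 therefore contain what that proof establishes. The following example shows that neither correction can be avoided.

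**Proposition 1.** *Take $d=0$, $k_0\ge1$, uniform observation times, and $m\log m/n\to0$. Let $Y_i(t)=Z_i$ for all $t$, where the $Z_i$ are independent Poisson variables with mean $e^\vartheta$. Thus $\beta_0\equiv\vartheta$ and $\rho_n=0$. For any choice of $\lambda$, the following hold.*

1. *If $\vartheta\ne0$, then $\|\widehat\beta_0-\beta_0\|_{L_2}\ge c$ with probability tending to one.*
2. *If $\vartheta=0$ and $N_i=i^2$, then $\Delta=0$ and $\widetilde\beta_0=\beta_0$, but $\|\widehat\beta_0-\widetilde\beta_0\|_{L_2}$ is not $o_P(r_n)$.*

With $\lambda=1/m$, this example meets every hypothesis of the original theorems.

The bias bound cannot hold with $o_P$ either. In the normal model with $d=0$ and $\beta_0(t)=t^{q_0+1}$, rescaling each knot interval shows that every element of $\mathbb G_0$ is at $L_2$ distance at least $cm^{-q_0-1}$ from $\beta_0$. Yet $\rho_n+m^{3/2}\lambda/n=O(m^{-q_0-1})$ when $\lambda$ is small enough.

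## 3. Penalized Likelihood Estimator

The inconsistency in Proposition 1 comes from the linearization alone. The minimizer of $S$ attains the intended rate for nonlinear canonical links as well.

**Theorem 3.** *Let Assumption 1 hold, and let $m\log m/n$, $\rho_n$ and $m\lambda/n$ tend to zero. Suppose that all values of $\theta(t)$ lie in a fixed compact interval interior to $\Theta$. With probability tending to one, $S$ has a unique minimizer $\check{\boldsymbol\alpha}$. For every $p$, the estimator $\check{\boldsymbol\beta}=\mathbf B\check{\boldsymbol\alpha}$ satisfies*

$$\|\check\beta_p-\beta_p\|_{L_2}=O_P\Big(r_n+\rho_n+\frac{m\lambda}n\Big),\qquad\|\check\beta_p-\beta_p\|_\infty=o_P(1).$$

Since $\mathbf X$ and $\boldsymbol\beta$ are bounded, the condition on $\theta(t)$ is automatic when $\Theta=\mathbb R$. For the normal, Poisson and binomial families, Theorem 3 thus needs nothing beyond the hypotheses of Theorem 1 of Verhasselt (2014).

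The closest results known to us are those of Huang and Su (2021) and Cattaneo, Feng, and Shigida (2024). The latter treat unpenalized estimators from independent observations, for a much wider class of losses. Up to logarithms, they need $m^2/n\to0$ in general, and $m/n\to0$ for smooth strongly convex losses or piecewise polynomial bases. We reduce to the strongly convex case by the standard device of changing the loss outside a compact interval. The band matrix argument of Demko (1977) and Demko, Moss, and Smith (1984), reproduced below, shows that the change has no effect.

## Appendix

### A.1. Proof of Lemma 1

Index the coefficients by $\nu=(p,l)$. For a coefficient vector $\mathbf v$, put $|\mathbf v|^2=m^{-1}\sum_\nu v_\nu^2$, so that $|\mathbf v|\le C|\mathbf v|_\infty$. By Assumption 1.5, every knot interval has length between $c/m$ and $C/m$.

We use the following textbook properties of B-splines (de Boor (2001)). For each $p$, the $B_{pl}$ are nonnegative and sum to one. Each is supported on at most $q_p+1$ adjacent knot intervals. On any knot interval, the $q_p+1$ that do not vanish form a basis of the polynomials of degree at most $q_p$. These properties have two consequences.

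First,

$$\mathrm EB_\nu(t_{ij})\le \frac Cm,\qquad c|\mathbf v|\le\|\mathbf B\mathbf v\|_{L_2}\le C|\mathbf v|,\qquad c|\mathbf v|_\infty\le\|\mathbf B\mathbf v\|_\infty\le C|\mathbf v|_\infty.\tag{A.1}$$

The first bound follows from the length of the support. For the others, rescale a knot interval to $[0,1]$. As the knots are equidistant, only finitely many polynomial bases arise. Apply equivalence of norms in dimension $q_p+1$, and then sum or maximize over the intervals.

Second, $B_\nu$ is supported within distance $C/m$ of the point $x_\nu=lT/K_p$. Call a matrix *banded* if its $(\nu,\nu')$ entry vanishes whenever $|x_\nu-x_{\nu'}|>C_0/m$. For a large fixed $C_0$, the matrices $\mathbf P$ and $\mathbf L\mathbf H\mathbf U$ are banded, for any diagonal $\mathbf H$. The band contains at most $C$ positions in each row.

The only concentration bound we need is the following version of Bernstein's argument.

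**Lemma 2.** *Let Assumption 1 hold and $m\log m/n\to0$. Consider $O(m)$ sums of the form*

$$Z=\frac mn\sum_{i=1}^n\xi_i,\qquad \xi_i=\frac1{N_i}\sum_{j=1}^{N_i}B_\nu(t_{ij})V_{ij}.\tag{A.2}$$

*Suppose that in each sum $V_{ij}$ is a function of $(t_{ij},\mathbf X_{ij},Y_{ij})$, and that $\mathrm E(e^{|V_{ij}|/M}\mid t_{ij})\le M$ for one fixed constant $M$. Then the maximum of $|Z-\mathrm EZ|$ over these sums is $o_P(1)$.*

**Proof.** Let $|u|\le1/(2M)$. Use convexity of the exponential, then $e^y\le1+y+y^2e^{|y|}$ together with $0\le B_\nu\le1$ and (A.1). This gives

$$\mathrm Ee^{u\xi_i}\le\frac1{N_i}\sum_j\mathrm Ee^{uB_\nu(t_{ij})V_{ij}}\le1+u\mathrm E\xi_i+\frac{C_1u^2}m\le\exp\Big(u\mathrm E\xi_i+\frac{C_1u^2}m\Big),$$

where we may take $C_1\ge M$. The $\xi_i$ are independent. For $0<x\le1$, Markov's inequality with $u=\pm x/(2C_1)$ therefore yields

$$P(|Z-\mathrm EZ|>x)\le2\exp\Big(-\frac{x^2n}{4C_1m}\Big).$$

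Since $n/m\to\infty$ and $\log m=o(n/m)$, the sum of $O(m)$ such probabilities tends to zero. ∎

**Proof of Lemma 1.** We have

$$\mathbf v'(\mathrm E\mathbf G)\mathbf v=m\int_{\mathcal T}(\mathbf B\mathbf v)'\,\Sigma\,(\mathbf B\mathbf v)\,f_T\,dt.$$

By Assumptions 1.1 and 1.2 and (A.1), the eigenvalues of $\mathrm E\mathbf G$ lie in $[c,C]$. The $O(m)$ entries in the band of $\mathbf G$ have the form (A.2), with the bounded variables $V_{ij}=X_{ij}^{(p)}X_{ij}^{(p')}B_{\nu'}(t_{ij})$. By Lemma 2, the largest absolute row sum of $\mathbf G-\mathrm E\mathbf G$ is $o_P(1)$. For a symmetric matrix this bounds the spectral norm, which proves the first claim.

Next, $|(\mathbf L\mathbf z)_\nu|\le M_7|\mathbf z|_\infty Z_\nu$, where $Z_\nu$ is (A.2) with $V_{ij}=1$. Since $\mathrm EZ_\nu\le C$, Lemma 2 gives the second claim. ∎

### A.2. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Since $\tau>0$ and $\mathbf P$ is positive semidefinite, the eigenvalues of $\tau\mathbf G+\mathbf P$ are at least $c$ on $\Omega_n$. This gives existence and uniqueness. Consistency follows from Theorem 2, because $r_n^2\le(1+m)/n\to0$. ∎

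**Proof of Theorem 2.** Choose $\boldsymbol\alpha^\circ$ so that each component of $\mathbf B\boldsymbol\alpha^\circ$ is uniformly within $\rho_n$ of the corresponding $\beta_p$. Put $\boldsymbol\varepsilon=\mathbf Y-\boldsymbol\mu$. By (2.2),

$$\begin{aligned}(\tau\mathbf G+\mathbf P)(\widehat{\boldsymbol\alpha}-\widetilde{\boldsymbol\alpha})&=\mathbf L\boldsymbol\varepsilon,\\(\tau\mathbf G+\mathbf P)(\widetilde{\boldsymbol\alpha}-\boldsymbol\alpha^\circ)&=\mathbf L(\boldsymbol\mu-\zeta-\tau\mathbf U\boldsymbol\alpha^\circ)-\mathbf P\boldsymbol\alpha^\circ.\end{aligned}\tag{A.3}$$

On $\Omega_n$ the matrix on the left has eigenvalues at least $c$. It is therefore enough to bound the three terms on the right.

*Noise.* The coordinate $(\mathbf L\boldsymbol\varepsilon)_\nu$ is the sum (A.2) with $V_{ij}=X_{ij}^{(p)}\varepsilon_{ij}$. Given the observation times, these variables have mean zero and second moments at most $M_7^2M_8$. By the Cauchy–Schwarz inequality, their mixed moments obey the same bound. Since $B_\nu\ge0$ and the times are independent,

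$$\mathrm E\xi_i^2\le C\,\mathrm E\Big(\frac1{N_i}\sum_jB_\nu(t_{ij})\Big)^2\le C\Big(\frac1{mN_i}+\frac1{m^2}\Big).$$

Summing over the independent subjects gives $\mathrm E(\mathbf L\boldsymbol\varepsilon)_\nu^2\le Cr_n^2$ for every $\nu$. Hence

$$|\mathbf L\boldsymbol\varepsilon|=O_P(r_n).\tag{A.4}$$

*Penalty.* Since $\rho_n\le\max_p\|\beta_p\|_\infty$, (A.1) gives $|\boldsymbol\alpha^\circ|_\infty\le C$. The absolute row and column sums of $\mathbf D_k$ are at most $2^k$, so those of $\mathbf P$ are at most $Cm\lambda/n$. Thus

$$|\mathbf P\boldsymbol\alpha^\circ|_\infty\le Cm\lambda/n.\tag{A.5}$$

*Approximation.* We have $|\theta_{ij}-\mathbf U_{ij}'\boldsymbol\alpha^\circ|\le C\rho_n$. By Lemma 1, almost surely on $\Omega_n$,

$$|\mathbf L(\boldsymbol\mu-\zeta-\tau\mathbf U\boldsymbol\alpha^\circ)|_\infty\le C(\Delta+\rho_n).$$

It follows from (A.3) that $|\widehat{\boldsymbol\alpha}-\widetilde{\boldsymbol\alpha}|=O_P(r_n)$ and $|\widetilde{\boldsymbol\alpha}-\boldsymbol\alpha^\circ|=O_P(\rho_n+m\lambda/n+\Delta)$. Now apply (A.1) and $\|\mathbf B\boldsymbol\alpha^\circ-\boldsymbol\beta\|_{L_2}\le C\rho_n$. ∎

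### A.3. Proof of Proposition 1

Here $\zeta=\tau=1$. Writing $\mathbf 1$ for a vector of ones, we have $\mathbf U\mathbf 1=\mathbf 1$ and $\mathbf P\mathbf 1=\mathbf 0$. Hence $\boldsymbol\delta=\widehat{\boldsymbol\alpha}-\vartheta\mathbf 1$ satisfies $(\mathbf G+\mathbf P)\boldsymbol\delta=\mathbf L(\mathbf Y-1-\vartheta)$. Multiply by $\mathbf 1'/m$ and let $\bar Z$ be the mean of $Z_1,\ldots,Z_n$. On $\Omega_n$,

$$|\bar Z-1-\vartheta|=\frac{|\mathbf 1'\mathbf G\boldsymbol\delta|}m\le C|\boldsymbol\delta|\le C\|\widehat\beta_0-\beta_0\|_{L_2}.$$

If $\vartheta\ne0$, the left side converges to $e^\vartheta-1-\vartheta>0$, which proves the first claim. In the second case $\boldsymbol\mu-\zeta=\mathbf 0$, so $\widetilde\beta_0=0=\beta_0$. Moreover $nr_n^2\to1$, while $\sqrt n(\bar Z-1)$ has a standard normal limit. ∎

### A.4. Proof of Theorem 3

Choose $\kappa>0$ so that the closed $\kappa$-neighborhood $J$ of the given interval is interior to $\Theta$. Let $b_*$ equal $b$ on $J$, and continue it beyond each endpoint by its second-order Taylor polynomial there. Then $c\le\ddot b_*\le C$ on $\mathbb R$, and $\mu_{ij}=\dot b_*(\theta_{ij})$.

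Let $S_*$ be $S$ with $b_*$ in place of $b$. We work on $\Omega_n$, where $S_*$ is strongly convex. Its unique minimizer $\boldsymbol\alpha^*$ solves (2.1) with $b_*$ in place of $b$.

*The rate.* Put $\boldsymbol\delta=\boldsymbol\alpha^*-\boldsymbol\alpha^\circ$. By the mean value theorem, $\dot b_*(\mathbf U\boldsymbol\alpha^*)-\dot b_*(\mathbf U\boldsymbol\alpha^\circ)=\mathbf H\mathbf U\boldsymbol\delta$ for a diagonal $\mathbf H$ with diagonal entries in $[c,C]$. With $\mathbf A=\mathbf L\mathbf H\mathbf U+\mathbf P$, the analogue of (A.3) is

$$\mathbf A\boldsymbol\delta=\mathbf s,\qquad\mathbf s=\mathbf L\boldsymbol\varepsilon+\mathbf L\big(\boldsymbol\mu-\dot b_*(\mathbf U\boldsymbol\alpha^\circ)\big)-\mathbf P\boldsymbol\alpha^\circ.$$

The symmetric matrix $\mathbf L\mathbf H\mathbf U$ lies between $c\mathbf G$ and $C\mathbf G$, and the eigenvalues of $\mathbf P$ lie in $[0,Cm\lambda/n]$. So the eigenvalues of $\mathbf A$ lie in a fixed interval $[c_2,C_2]$ with $0<c_2<C_2$. Since $\dot b_*$ is Lipschitz, Lemma 1 and (A.5) give

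$$|\mathbf s-\mathbf L\boldsymbol\varepsilon|_\infty\le C(\rho_n+m\lambda/n).\tag{A.6}$$

Together with (A.4), this yields $|\boldsymbol\delta|=O_P(r_n+\rho_n+m\lambda/n)$. By (A.1), $\mathbf B\boldsymbol\alpha^*$ has the stated $L_2$ rate.

*Uniform convergence.* By (1.1), with $\theta=\theta(t)$,

$$\mathrm E\big(e^{u(Y(t)-\mu(t))}\mid\mathbf X(t)\big)=\exp\Big(\frac{b(\theta+ua(\phi))-b(\theta)}{a(\phi)}-u\dot b(\theta)\Big).$$

At $u=\pm\kappa/a(\phi)$ this is bounded uniformly in $t$ and $\mathbf X(t)$. Lemma 2 therefore applies to $V_{ij}=X_{ij}^{(p)}\varepsilon_{ij}$ and gives $|\mathbf L\boldsymbol\varepsilon|_\infty=o_P(1)$. By (A.6), $|\mathbf s|_\infty=o_P(1)$.

The matrix $\mathbf R=\mathbf I-\mathbf A/C_2$ is banded, with spectral norm at most $\omega=1-c_2/C_2<1$. The entries of $\mathbf R^k$ are at most $\omega^k$ in absolute value, and they vanish when $|x_\nu-x_{\nu'}|>kC_0/m$. Each row of $\mathbf R^k$ thus has at most $C(k+1)$ nonzero entries. From $\mathbf A^{-1}=C_2^{-1}\sum_{k\ge0}\mathbf R^k$ we obtain

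$$|\boldsymbol\delta|_\infty\le C\sum_{k\ge0}(k+1)\omega^k\,|\mathbf s|_\infty=o_P(1).$$

Hence $\|\mathbf B\boldsymbol\alpha^*-\boldsymbol\beta\|_\infty=o_P(1)$.

*Return to $S$.* With probability tending to one, $|\mathbf U_{ij}'\boldsymbol\alpha^*-\theta_{ij}|<\kappa$ for all $i$ and $j$. Then $S=S_*$ near $\boldsymbol\alpha^*$, so $\boldsymbol\alpha^*$ is a strict local minimizer of the convex function $S$. It is therefore the unique global minimizer, and $\check{\boldsymbol\alpha}=\boldsymbol\alpha^*$. ∎
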